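# Tabulating optimal paths for all message sizes in energy-constrained capacitated networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network with $m$ arcs and $r$ distinct capacities, a table of $r$ paths contains a quickest path for every message size. This paper studies how large such a table must be when the objective is the minimum residual energy at the nodes. The answer depends on the number of distinct node powers. One path suffices if all powers are equal. With three powers the worst-case size is $\Theta(rm)$. With four it is $\Theta(\min\{rm^{3/2},m^2\})$, and no network needs more than $O(m^2)$ paths. Two powers already force $\Theta(rm)$ paths, provided that $r\le m2^{-8\sqrt{\log m}}$. If exponentially large data are allowed, this lower bound survives any fixed approximation factor in the message size. For the bi-objective problem with transmission time and residual energy, the worst-case size is $\Theta(rm)$ with one power and $\Theta(rm^2)$ with two or more. All the bounds are unconditional.

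*Keywords:* networks; quickest path; residual energy; path table; parametric optimization

## 1. Introduction

Let $\mathcal G=[\mathcal N,\mathcal A]$ be a directed network with $n$ nodes and $m$ arcs, without loops or parallel arcs, in which the destination $t$ is reachable from the origin $s$. An arc $(u,v)$ has a capacity $c(u,v)>0$, a delay $l(u,v)\ge0$ and an energy rate $\omega(u,v)\ge0$. A node $u$ has a power $b_u>0$. For an $s-t$ path $P$, let $c(P)$ be its smallest capacity and $l(P)$ its total delay. If a message of size $\sigma>0$ is sent along $P$, the transmission time and the minimum residual energy are

$$T_\sigma(P)=l(P)+\frac{\sigma}{c(P)},\qquad R_\sigma(P)=\min_{(u,v)\in P}\Big\{b_u-\omega(u,v)\frac{\sigma}{c(P)}\Big\}.$$

The path is feasible if $R_\sigma(P)\ge 0$.

Minimizing $T_\sigma$ without energy constraints is the quickest path problem of Moore [10] and Chen and Chin [5]. If the capacities are $c_1<\dots<c_r$, it is solved by one of $r$ shortest paths, one for each capacity threshold. These paths do not depend on $\sigma$, so they can be computed once and stored. Rao and Manickam [11] studied such *path tables* for more general delay functions.

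Calvete et al. [3] added the feasibility constraint. In [4] they introduced the maxmin energy-constrained path problem (mm-EPP), which maximizes $R_\sigma$ over the feasible paths. They also introduced its bi-objective version (msmm-EQPP), which minimizes $T_\sigma$ at the same time. They showed that the mm-EPP is again solved by one of $r$ candidate paths, and that $O(rm)$ candidates suffice for the msmm-EQPP. However, their candidates depend on $\sigma$.

This paper asks how many candidates are needed to remove that dependence. The answer is governed by a parameter which plays no role in the bounds of [4], namely the number $\beta$ of distinct powers. Table 1 gives the results. Logarithms are to base 2, and $1\le r\le m$ throughout.

**Table 1:** Worst-case size of a smallest path table

| Powers (at most) | mm-EPP | msmm-EQPP |
|---|---|---|
| 1 | $1$ | $\Theta(rm)$ |
| 2 | $\Theta(rm)$ if $r\le m2^{-8\sqrt{\log m}}$; otherwise $m^{2-o(1)}$ | $\Theta(rm^2)$ |
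| 3 | $\Theta(rm)$ | $\Theta(rm^2)$ |
| 4 | $\Theta(\min\{rm^{3/2},m^2\})$ | $\Theta(rm^2)$ |
| 5 or more | $O(m^2)$; $\Theta(m^2)$ if $r\ge\sqrt m$ | $\Theta(rm^2)$ |

In the experiments of [4] all nodes have the same power, which is the one case where a single path serves every message size. A second power can raise the size of the table from one to almost $m^2$. This is the hardest case to prove. It requires a network of almost linear size whose paths enforce an additive relation between three bottleneck values.

For $r=1$ the mm-EPP is a parametric bottleneck path problem. In undirected graphs that problem has $O(mn^{1/3})$ breakpoints, by a theorem of Dey [6]; see Eppstein [9]. Its value function is a monotone path in a line arrangement. Sharir (see [8]) constructed monotone paths of length $\Omega(m^{3/2})$ with four directions, Dumitrescu [7] proved this optimal for four directions, and Balogh et al. [1] reached $m^{2-o(1)}$ with more directions. The counting argument in Theorem 4 and the coarse grid in Theorem 7 follow ideas from the four-direction case. Those geometric results involve no capacities and do not require the curve to come from a network. I know of no earlier bounds on path tables for the problems of [4].

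The paper is organized as follows. Section 2 gives definitions and two lemmas. Sections 3 and 4 prove the upper and lower bounds for the mm-EPP. Section 5 treats the bi-objective problem, and Section 6 concludes.

## 2. Preliminaries

Let $B_1<\dots<B_\beta$ be the powers. An arc $(u,v)$ has *type* $i$ if $b_u=B_i$. Let $W_i(P)$ be the largest rate of an arc of type $i$ in $P$, or $-\infty$ if there is none. Then

$$R_\sigma(P)\ge y\iff W_i(P)\le c(P)\,\frac{B_i-y}{\sigma}\quad\text{for all } i.\tag{1}$$

Write $R^*_\sigma=\max_P R_\sigma(P)$. Since $\sigma$ varies, no arc is deleted in advance for being unable to carry the message.

A *table* is a set of $s-t$ paths that contains an optimal solution of the mm-EPP for every $\sigma$ with $R_\sigma^*\ge0$. For $\kappa\ge1$, a *$\kappa$-approximate table* contains, for each such $\sigma$, a path $Q$ with $R_{\sigma/\kappa}(Q)\ge R^*_\sigma$. Thus $Q$ need only match the optimum while carrying a message $\kappa$ times smaller.

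Let $\tau_\beta(m,r)$ be the largest size of a smallest table, over all networks with at most $m$ arcs, $r$ capacities and $\beta$ powers. Finally, define

$$\mathcal A(x,y)=\{(u,v)\in\mathcal A:\ b_u-\omega(u,v)x\ge y\}.$$

**Lemma 1.** *(a) Let $x=\sigma/c(P)$ and $y=R_\sigma(P)$. Then $P$ lies in $\mathcal A(x,y)$, and every $s-t$ path $Q$ in $\mathcal A(x,y)$ with $c(Q)\ge c(P)$ satisfies $R_\sigma(Q)\ge R_\sigma(P)$.*

*(b) There are at most $1+m(m+1)/2$ distinct sets $\mathcal A(x,y)$.*

*Proof.* Part (a) follows from the definitions, because $\sigma/c(Q)\le x$ and the rates are nonnegative.

For (b), consider the $m$ lines $y=b_u-\omega(u,v)x$. For small $\varepsilon>0$ we have $\mathcal A(x,y)=\mathcal A(x,y-\varepsilon)$, and $(x,y-\varepsilon)$ lies on none of the lines. The set is constant on each open cell of the arrangement, and there are at most $1+m(m+1)/2$ cells. □

The next lemma supplies the message sizes for the lower bounds.

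**Lemma 2.** *Let $\beta\ge2$ and $B_i=i$ for all $i$. Let $\gamma>0$, and let $X_1<\dots<X_\beta$ be an arithmetic progression with $X_2\ge2X_1$. Put $\sigma=\gamma/(X_2-X_1)$. There is $y\ge0$ such that, for every $s-t$ path $Q$ and every $\kappa\ge1$,*

$$R_{\sigma/\kappa}(Q)\ge y\iff W_i(Q)\le\kappa\,\frac{c(Q)}{\gamma}\,X_i\quad\text{for all } i.\tag{2}$$

*In particular, if exactly one path satisfies these inequalities for $\kappa=1$, it belongs to every table.*

*Proof.* Take $y=1-X_1/(X_2-X_1)\ge0$. Then $(i-y)/\sigma=X_i/\gamma$, so (2) follows from (1). If only one path has $R_\sigma\ge y$, it is feasible and is the unique optimal solution. □

## 3. Upper bounds for the maxmin energy-constrained path problem

**Theorem 3.** *We have $\tau_1(m,r)=1$, and $\tau_\beta(m,r)\le1+m(m+1)/2$ for all $\beta$ and $r$.*

*Proof.* With one power, $R_\sigma(P)=B_1-\sigma W_1(P)/c(P)$. A path minimizing $W_1(P)/c(P)$ therefore maximizes $R_\sigma$ for every $\sigma$.

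In general, store an $s-t$ path of maximum capacity in each set $\mathcal A(x,y)$ that contains an $s-t$ path. Lemma 1(a), applied to an optimal path, shows that this is a table. Lemma 1(b) bounds its size. □

**Theorem 4.** *We have $\tau_3(m,r)\le r(m+1)$ and $\tau_4(m,r)\le r\big(m+1+m\sqrt{m+1}\big)$.*

*Proof.* By adding unused powers, assume that there are four. If the network has at most three, do this so that type 2 or type 3 has no arcs.

Fix $j$ such that the subnetwork $\mathcal H_j$ of arcs with capacity at least $c_j$ contains an $s-t$ path. For $x>0$ define

$$f(x)=\max_{P\text{ in }\mathcal H_j}\ \min_{(u,v)\in P}\{b_u-\omega(u,v)x\},\qquad X_i(x)=\frac{B_i-f(x)}{x}.$$

Say that a path $P$ of $\mathcal H_j$ *covers* $x$ if it attains $f(x)$. Equivalently, $W_i(P)\le X_i(x)$ for all $i$. If an optimal solution for $\sigma$ has capacity $c_j$, then every path covering $\sigma/c_j$ is optimal, by Lemma 1(a). It is therefore enough to cover all $x>0$ with few paths, and then to sum over $j$.

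Let $x<x'$. The differences $X_i(x)-X_i(x')$ increase strictly with $i$. They are not all positive, since otherwise a path covering $x'$ would exceed $f(x)$ at $x$. By symmetry, they are not all negative. Hence $X_1$ is nondecreasing and $X_4$ is nonincreasing.

It follows that $(0,\infty)$ splits into at most $m+1$ intervals, on each of which two sets are constant: the arcs of type 1 with rate at most $X_1(x)$, and the arcs of type 4 with rate at most $X_4(x)$.

Fix such an interval $I$, and let $P^1,\dots,P^\ell$ be a smallest set of paths covering $I$. Each of them satisfies the inequalities for types 1 and 4 throughout $I$. By minimality, their pairs $(W_2,W_3)$ are distinct and incomparable. If type 2 or type 3 has no arcs, this gives $\ell=1$ and proves the first bound.

Otherwise suppose that $\ell\ge2$, and number the paths so that $W_2$ increases and $W_3$ decreases. There are points $x_1,x_\ell\in I$ covered, within this set, only by $P^1$ and only by $P^\ell$, respectively. Thus

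$$X_3(x_1)\ge W_3(P^1),\qquad X_2(x_1)<W_2(P^2),$$
$$X_2(x_\ell)\ge W_2(P^\ell),\qquad X_3(x_\ell)<W_3(P^{\ell-1}).$$

Since $X_3(x)-X_2(x)=(B_3-B_2)/x$, for all $a\ge2$ and $a'\le\ell-1$ we obtain

$$\frac{B_3-B_2}{x_\ell}<W_3(P^{a'})-W_2(P^a)<\frac{B_3-B_2}{x_1}.$$

This gives $(\ell-1)^2$ distinct pairs of rates whose difference equals $(B_3-B_2)/x$ for some $x\in I$. No pair can occur for two different intervals. Writing $\ell_I$ for the value of $\ell$ on $I$, we get $\sum_I(\ell_I-1)^2\le m^2$. The Cauchy–Schwarz inequality yields $\sum_I\ell_I\le m+1+m\sqrt{m+1}$. □

## 4. Lower bounds for the maxmin energy-constrained path problem

Throughout this section $B_i=i$, delays are irrelevant, and $m$ is sufficiently large.

### 4.1. Three powers

A *bundle* with $k$ options from $u$ to $v$ has two layers of $\lceil\sqrt k\,\rceil$ new nodes. It has an arc from $u$ to each node of the first layer and an arc from each node of the second layer to $v$. It also has $k$ distinct arcs from the first layer to the second, called the *options*. The $u-v$ paths correspond bijectively to the options.

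The construction below keeps the number of nodes small by writing an index with two digits. Related packing devices appear in [9, 12].

**Theorem 5.** *We have $\tau_3(m,r)=\Omega(rm)$, even for networks with $O(\sqrt m)$ nodes and integer data of size $O(rm)$.*

*Proof.* Let $M=p^2$ and $w=4rM$. For $1\le g\le M$ and $0\le j<r$ put

$$\alpha_g=2r(M-g),\qquad \delta_g=2w-\alpha_g,\qquad w_j=w+j,\qquad\gamma_j=2w+j.$$

For $a,e\in\{1,\dots,p\}$ write $\langle a,e\rangle=(a-1)p+e$. Take nodes $s$ and $v_e$ of power 1, nodes $u_a$ and $u'_a$ of power 3, and a node $h$ of power 2. For all $a$ and $e$, add the following arcs:

- $(s,u_a)$, with rate $\alpha_{\langle a,p\rangle}$;
- $(u_a,v_e)$, with rate $\delta_{\langle a,e\rangle}$;
- $(v_e,u'_a)$, with rate $\alpha_{\langle a,e\rangle}$;
- $(u'_a,h)$, with rate $\delta_{\langle a,1\rangle}$.

Join $h$ to $t$ by a bundle with $r$ options, all of whose nodes have power 2. Option $j$ has rate $w_j$ and capacity $\gamma_j$. All remaining rates are 0, and all remaining capacities are $\gamma_{r-1}$.

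Fix $g$ and $j$. Apply Lemma 2 with $\gamma=\gamma_j$ and

$$(X_1,X_2,X_3)=(\alpha_g+2j,\ w_j,\ \delta_g).$$

This is an increasing arithmetic progression, and $2X_1\le4rM-4r+4j\le X_2$. If $g=\langle a,e\rangle$, the path through $u_a,v_e,u'_a$ and option $j$ satisfies (2) with $\kappa=1$.

Conversely, let $Q$ satisfy these inequalities, and suppose that it passes through $u_a,v_e,u'_{a'}$ and option $j'$. The inequality for type 2 reads $w_{j'}/\gamma_{j'}\le w_j/\gamma_j$. Hence $j'\le j$ and $c(Q)\le\gamma_j$.

The other two inequalities now give $W_1(Q)<\alpha_g+2r$ and $W_3(Q)\le\delta_g$. So every rate $\alpha_{g'}$ on $Q$ has $g'\ge g$, and every rate $\delta_{g'}$ on $Q$ has $g'\le g$. That is,

$$\langle a,e\rangle\le g\le\langle a,p\rangle,\qquad\langle a',1\rangle\le g\le\langle a',e\rangle.$$

Therefore $a=a'$ and $g=\langle a,e\rangle$. Then $W_3(Q)=\delta_g$, which forces $c(Q)\ge\gamma_j$, and so $j'=j$.

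Every table thus contains $rp^2$ paths. The network has $O(p^2+r)$ arcs and $O(p+\sqrt r)$ nodes. Take $p=\Theta(\sqrt m)$, reducing $r$ by a constant factor if necessary. □

### 4.2. Four powers

The next two networks are described by *schemes*. A scheme is an acyclic multigraph in which each arc carries either a type and a rate, or a capacity at most 1.

To obtain a network, replace each arc $(u,v)$ by $(u,z),(z,v)$, where $z$ is a new node. Give $(z,v)$ the prescribed rate or capacity, and give $z$ the power of the prescribed type, if there is one. All other powers are $\beta$, all other rates are 0, and all other capacities are 1. This doubles the number of arcs. In the schemes below, every $s-t$ path has an arc of each type and a capacity arc. Hence $W_i(P)$ and $c(P)$ can be read directly from the scheme.

For a positive integer $k$ and an integer triple $\xi$, put $|\xi|=\xi_1+\xi_2+\xi_3$ and

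$$\pi_1(\xi)=k(k+1)\xi_1+k\xi_3,\qquad\pi_2(\xi)=(k+1)\xi_2+k\xi_3.$$

Let $\Sigma_k$ be the set of triples of nonnegative integers with $|\xi|=k-1$. It has $k(k+1)/2$ elements.

**Lemma 6.** *Let $\xi\in\Sigma_k$, and let $\xi'$ be an integer triple with $\pi_1(\xi')\le\pi_1(\xi)$ and $\pi_2(\xi')\le\pi_2(\xi)$. Then $|\xi'|\le k-1$. If moreover $\xi'\in\Sigma_k$, then $\xi'=\xi$.*

*Proof.* The identity $\pi_1(\xi)+k\pi_2(\xi)=k(k+1)|\xi|$ holds for every triple and proves the first claim. If $\xi'\in\Sigma_k$, it also shows that both inequalities are equalities. Reducing $\pi_2$ modulo $k$ gives $\xi'_2=\xi_2$. Then $\xi_3'=\xi_3$ and $\xi_1'=\xi_1$. □

**Theorem 7.** *We have $\tau_4(m,r)=\Omega(\min\{rm^{3/2},m^2\})$.*

*Proof.* Let $k=\lfloor\sqrt{m/14}\rfloor$. Replacing $r$ by $\min\{r,k\}$, assume that $r\le k$. For each *cell* $z=(a,e)\in\{1,\dots,k\}^2$ define the positive integers

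$$U_a=30k^2+3ka,\qquad V_e=50k^2+e,\qquad F_z=2U_a-V_e,\qquad G_z=2V_e-U_a.$$

We first show that

$$F_{z'}\le F_z\ \text{ and }\ G_{z'}\le G_z\quad\Longrightarrow\quad z'=z.\tag{3}$$

Let $\Delta_U$ and $\Delta_V$ be the changes in $U$ and $V$ from $z'$ to $z$. The hypothesis says that $\Delta_V\le2\Delta_U$ and $\Delta_U\le2\Delta_V$. Hence both changes are nonnegative, and $\Delta_U<2k$. As $\Delta_U$ is a multiple of $3k$, it is zero, and then so is $\Delta_V$.

Let $\theta>1$. The scheme has nodes $[a]$ and $[e]'$ for $1\le a,e\le k$, and nodes $\langle i\rangle$ and $\langle i\rangle'$ for $0\le i<k$. Its arcs are as follows.

- For each cell $z=(a,e)$, there is a two-arc path from $s$ to $[a]$ and another from $[e]'$ to $t$. Each consists of an arc of type 1 and rate $F_z-\frac12$, followed by an arc of type 4 and rate $G_z-\frac12$.
- From $[a]$ to $\langle i\rangle$ there is an arc of type 2 and rate $U_a\theta^{k(k+1)i}$.
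- From $\langle i\rangle'$ to $[e]'$ there is an arc of type 3 and rate $V_e\theta^{(k+1)i}$.
- For each $\xi\in\Sigma_k$ with $\xi_3<r$, there is an arc from $\langle\xi_1\rangle$ to $\langle\xi_2\rangle'$ of capacity $\theta^{-k\xi_3}$.

The scheme has at most $7k^2$ arcs and $r$ capacities. An $s-t$ path is specified by a first cell, a triple and a last cell.

Let $P$ be specified by $(z,\xi,z)$, where $z=(a,e)$. Put $\gamma=c(P)$ and

$$X_2=W_2(P),\qquad X_3=W_3(P),\qquad X_1=2X_2-X_3,\qquad X_4=2X_3-X_2.$$

As $\theta\to1$, all capacities tend to 1 and $(X_1,X_2,X_3,X_4)$ tends to $(F_z,U_a,V_e,G_z)$. Also $3U_a\le99k^2<2V_e$. There are finitely many paths, so we may fix $\theta$ so close to 1 that the following hold for every such $P$ and every path $Q$:

- $3X_2\le2X_3$, so that Lemma 2 applies;
- $c(Q)X_1/\gamma$ and $c(Q)X_4/\gamma$ differ from $F_z$ and $G_z$, respectively, by less than $\frac12$.

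Consider (2) with $\kappa=1$. By integrality and (3), the inequalities for types 1 and 4 hold exactly when both cells of $Q$ equal $z$. In that case, if $\xi'$ is the triple of $Q$, the inequalities for types 2 and 3 read $\pi_1(\xi')\le\pi_1(\xi)$ and $\pi_2(\xi')\le\pi_2(\xi)$. By Lemma 6, they hold exactly when $\xi'=\xi$.

Hence $P$ belongs to every table. There are $k^2$ cells and at least $rk/2$ triples, which gives at least $rk^3/2$ paths. □

### 4.3. Two powers

In Theorem 7, two of the four types serve only to identify the cell. With two powers there are no spare types, so the values $W_1$, $W_2$ and $c$ must identify one another. The principle is that, when three numbers have a known sum, lower bounds on two of them give an upper bound on the third. It is the idea behind Berkowitz's treatment of slice functions [2]. Here it is applied one digit at a time.

A *labelled graph* is an acyclic multigraph whose arcs have labels $(i,w)$, with $i\in\{1,2,3\}$ and $w\in\{0,\dots,k-1\}$. A path is *$\xi$-open* if each of its labels $(i,w)$ satisfies $w\le\xi_i$.

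**Lemma 8.** *Let $d$ be the least positive integer with $2^{d^2}\ge k$. For each $i\in\{1,2,3\}$ there is a labelled graph $D^i$ with at most $160^dk$ arcs, a source, and output nodes $0,\dots,k-1$, such that for every $\xi\in\Sigma_k$:*

*(a) some $\xi$-open path leads from the source to the output $\xi_i$;*

*(b) every $\xi$-open path from the source to an output ends at $\xi_i$ and contains the labels $(1,\xi_1)$, $(2,\xi_2)$ and $(3,\xi_3)$.*

*Proof.* Let $K=2^d$ and $h_q=K^{d-q}$, so that $h_0\ge k$ and $h_d=1$. For $q=0,\dots,d$ we construct graphs $D^i_q$ whose outputs are the multiples of $h_q$ in $[0,k-1]$. There are at most $K^q$ such outputs. For every $\xi\in\Sigma_k$, these graphs will satisfy:

- (a$_q$) some $\xi$-open path leads from the source to the output $h_q\lfloor\xi_i/h_q\rfloor$;
- (b$_q$) if a $\xi$-open path leads from the source to the output $w$, then $0\le\xi_i-w<3h_q$.

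The graph $D_0^i$ is a single node, which is both the source and the output 0.

*Construction.* Let $q\ge1$ and $N=9h_{q-1}$. Put $\varepsilon_q=3h_q$ for $q<d$, and $\varepsilon_d=1$. List the three indices as $i_1,i_2,i_3$, with $i_3=i$.

Create a *junction* $(1,0)$, which is the source. Create also junctions $(2,\rho)$ and $(3,\rho)$ for each of the $9K$ multiples $\rho$ of $h_q$ in $[0,N)$. Each junction $(a,\rho)$ is the source of its own copy of $D^{i_a}_{q-1}$.

For each output $v$ of that copy, and each

$$w\in\{v,\ v+h_q,\ \dots,\ v+(K-1)h_q\}\quad\text{with } w\le k-1,$$

add an arc leaving $v$ with label $(i_a,w)$, as follows.

- If $a\le2$, the arc enters the junction $(a+1,\ (\rho+w)\bmod N)$.
- If $a=3$, the arc is added only if $(k-1-\rho-w)\bmod N<\varepsilon_q$. It enters the output $w$ of $D_q^i$.

*Correctness.* A path from the source to an output crosses three copies and three new arcs. Let the labels of these arcs be $(j,w_j)$, $j=1,2,3$, and put

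$$\Delta=k-1-w_1-w_2-w_3.$$

The junctions record the partial sums modulo $N$, so the last arc guarantees that $\Delta\bmod N<\varepsilon_q$.

Suppose that the path is $\xi$-open. Then $w_j\le\xi_j$, and (b$_{q-1}$) gives $\xi_j-w_j<3h_{q-1}$. Therefore $\Delta=\sum_j(\xi_j-w_j)$ lies in $[0,N)$, and so $\Delta<\varepsilon_q$. This proves (b$_q$). For $q=d$ it gives $w_j=\xi_j$ for all $j$, which is (b).

For (a$_q$), cross each copy by the path given by (a$_{q-1}$), and choose $w_j=h_q\lfloor\xi_j/h_q\rfloor$. Then $0\le\Delta\le3(h_q-1)<\varepsilon_q$, so the last arc is present. For $q=d$ this is (a). Set $D^i=D^i_d$.

*Size.* Let $m_q$ be the largest number of arcs in the graphs $D_q^i$. There are at most $19K$ copies, and at most $K^q$ new arcs leave each copy. Thus

$$m_0=0,\qquad m_q\le19K(m_{q-1}+K^q).$$

By induction, $m_q\le(20^q-1)K^{q+1}$. The choice of $d$ gives $K^d\le4^dk$. Hence $m_d\le20^d\cdot2^d\cdot4^dk=160^dk$. □

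**Theorem 9.** *For every $\kappa\ge1$ there is a network with at most $m$ arcs, at most $r$ capacities and two powers, in which every $\kappa$-approximate table has*

$$\Omega\big(m\cdot\min\{r,\ m2^{-8\sqrt{\log m}}\}\big)$$

*paths. The implied constant does not depend on $\kappa$. In particular, this is a lower bound for $\tau_2(m,r)$.*

*Proof.* Let $k=\min\{r,\lfloor m2^{-8\sqrt{\log m}}\rfloor\}$ and $M=\lfloor m/(8k)\rfloor$. Fix $\theta\ge2$ with $\theta>\kappa$.

Take a copy of $D^1$ with source $s$. Take also a copy of $D^2$ with all its arcs reversed, and call its former source $t$. In both copies, give the arcs labelled $(1,w)$, $(2,w)$ and $(3,w)$ the *exponents*

$$Mk(k+1)w,\qquad M(k+1)w,\qquad Mkw,$$

respectively. Add middle nodes $\mu=0,\dots,M-1$. For every $w$ and $\mu$, add two arcs:

- one from the output $w$ of $D^1$ to $\mu$, with label $(1,w)$ and exponent $Mk(k+1)w+\mu$;
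- one from $\mu$ to the output $w$ of $D^2$, with label $(2,w)$ and exponent $M(k+1)w+M-1-\mu$.

All exponents are smaller than $e_0=Mk^3$. Turn this graph into a scheme by giving an arc of exponent $e$

- type 1 and rate $\theta^e$, if its label is $(1,\cdot)$;
- type 2 and rate $\theta^{e_0+e}$, if its label is $(2,\cdot)$;
- capacity $\theta^{-e}$, if its label is $(3,\cdot)$.

The network has at most $k$ capacities and at most $4k(160^d+M)$ arcs. This is at most $m$ for large $m$, since $d\le\sqrt{\log m}+1$ and $160<2^8$.

For an $s-t$ path $Q$, let $E_i(Q)$ be the largest exponent among its arcs labelled $(i,\cdot)$. Then

$$\frac{W_1(Q)}{c(Q)}=\theta^{E_1(Q)+E_3(Q)},\qquad\frac{W_2(Q)}{c(Q)}=\theta^{e_0+E_2(Q)+E_3(Q)}.$$

Fix $\xi\in\Sigma_k$ and a middle node $\mu$. By Lemma 8 there is a $\xi$-open $s-t$ path $P$ through $\mu$, and it satisfies

$$E_1(P)+E_3(P)=M\pi_1(\xi)+\mu,\qquad E_2(P)+E_3(P)=M\pi_2(\xi)+M-1-\mu.$$

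Since $W_2(P)\ge2W_1(P)$, Lemma 2 applies with $\gamma=c(P)$ and $X_i=W_i(P)$. It gives $\sigma$ and $y\ge0$ with $R_\sigma^*\ge R_\sigma(P)\ge y$.

A $\kappa$-approximate table must therefore contain a path $Q$ satisfying (2). The exponents are integers and $\kappa<\theta$, so

$$\begin{aligned}E_1(Q)+E_3(Q)&\le M\pi_1(\xi)+\mu,\\ E_2(Q)+E_3(Q)&\le M\pi_2(\xi)+M-1-\mu.\end{aligned}\tag{4}$$

We show that $Q$ determines $(\xi,\mu)$. Let $\xi'_i$ be the largest $w$ such that $Q$ has a label $(i,w)$. The left sides of (4) are at least $M\pi_1(\xi')$ and $M\pi_2(\xi')$. Hence $\pi_i(\xi')\le\pi_i(\xi)$ for $i=1,2$, and Lemma 6 gives $|\xi'|\le k-1$.

Choose $\xi''\in\Sigma_k$ with $\xi''\ge\xi'$ componentwise. The path $Q$ is $\xi''$-open, so by Lemma 8(b) it contains the three labels $(i,\xi''_i)$. Thus $\xi'=\xi''\in\Sigma_k$, and Lemma 6 gives $\xi'=\xi$.

By Lemma 8(b) again, $Q$ leaves $D^1$ at the output $\xi_1$ and enters the reversed $D^2$ at the output $\xi_2$. If its middle node is $\mu'$, the first inequality in (4) gives $\mu'\le\mu$ and the second gives $\mu'\ge\mu$.

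Distinct pairs $(\xi,\mu)$ therefore require distinct paths. Their number is $Mk(k+1)/2=\Omega(km)$. □

**Remark 10.** For exact tables, Theorem 9 holds with polynomially bounded integer data. Put $L=e_0^2+1$. Replace $\theta^e$, $\theta^{e_0+e}$ and $\theta^{-e}$ by $L+e$, $4(L+e)$ and $L-e$, and let the remaining capacities be $L$. We still have $W_2(P)\ge2W_1(P)$. Moreover, if $E,F,E',F'\in[0,e_0]$ are integers with $E+F>E'+F'$, then

$$(L+E)(L-F')-(L+E')(L-F)\ge L-e_0^2>0.$$

Hence (2) with $\kappa=1$ still implies (4), and the rest of the proof is unchanged.

**Remark 11.** For fixed $\kappa>1$, large data are unavoidable. Suppose that all data are integers at most $\Gamma$. Two distinct functions $b-\sigma\omega/c$ can meet at a positive $\sigma$ only in $[1/\Gamma,\Gamma^3]$. So one path maximizes $R_\sigma$ throughout each of the two remaining ranges. Inside this interval, store a maximizer at each point of a geometric grid of ratio $\kappa$ starting at $1/\Gamma$. This gives a $\kappa$-approximate table of size $O(1+\log\Gamma/\log\kappa)$.

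## 5. The bi-objective energy-constrained quickest path problem

A *bi-objective table* contains, for every $\sigma$, a path for each non-dominated point $(T_\sigma,R_\sigma)$ of the msmm-EQPP. Such a table also solves the restricted problem of [4, Section 5], in which $T_\sigma$ is minimized subject to a lower bound on $R_\sigma$.

**Theorem 12.** *Over networks with at most $m$ arcs and $r$ capacities, the worst-case size of a smallest bi-objective table is $\Theta(rm)$ if there is one power. It is $\Theta(rm^2)$ if two or more powers are allowed. Both lower bounds hold with $O(\sqrt m)$ nodes.*

*Proof.* For each $j$ and each set $\mathcal A(x,y)$ with $x>0$, store an $s-t$ path of least delay among those that lie in this set and have capacity at least $c_j$, if one exists. Let $P$ be efficient for $\sigma$. By Lemma 1(a), the path $Q$ stored for $c_j=c(P)$ and $(x,y)=(\sigma/c(P),R_\sigma(P))$ satisfies

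$$R_\sigma(Q)\ge R_\sigma(P),\qquad T_\sigma(Q)\le T_\sigma(P).$$

So $Q$ gives the same non-dominated point. Lemma 1(b) bounds the table by $O(rm^2)$. With one power the sets $\mathcal A(x,y)$ are nested, and the bound becomes $rm$.

For the lower bound with two powers, join $s$ to $t$ by three bundles in series.

- In the first, option $i\in\{1,\dots,M\}$ has rate $2^{ri}$ and delay $r(M-i)$.
- In the second, option $j\in\{1,\dots,M\}$ has rate $2^{r(M+j)}$ and delay $r(M-j)$.
- In the third, option $h\in\{0,\dots,r-1\}$ has capacity $2^h$ and delay $2h$.

The tails of the options of the first bundle have power 1, and all other nodes have power 2. The remaining rates and delays are 0, and the remaining capacities are $2^{r-1}$.

For the path $P$ with options $(i,j,h)$, put $p_1=ri-h$ and $p_2=r(M+j)-h$. These two integers determine $P$, and

$$\frac{W_1(P)}{c(P)}=2^{p_1},\qquad\frac{W_2(P)}{c(P)}=2^{p_2},\qquad l(P)=3rM-p_1-p_2.$$

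Apply Lemma 2 with $\gamma=c(P)$ and $(X_1,X_2)=(W_1(P),W_2(P))$. Then $R_\sigma(P)\ge y\ge0$, and $\sigma/c(P)=1/(X_2-X_1)\le\frac12$.

Any other path $Q$ with $R_\sigma(Q)\ge y$ has $p_1(Q)\le p_1$ and $p_2(Q)\le p_2$, with at least one strict inequality. Hence

$$T_\sigma(Q)>l(Q)\ge l(P)+1>T_\sigma(P).$$

Thus $P$ is efficient, and no other path gives its non-dominated point. All $rM^2$ paths belong to every bi-objective table.

For one power, delete the second bundle, give option $h$ the delay $h$, and give every node power 1. Now $p_1$ determines $P$, and $l(P)=rM-p_1$. For $\sigma=2^{-p_1}$, a path $Q$ is feasible exactly when $p_1(Q)\le p_1$. Also $\sigma/c(P)\le\frac12$. So $P$ is the unique quickest feasible path, and all $rM$ paths are needed.

Both networks have $O(M+r)$ arcs and $O(\sqrt{M+r})$ nodes. Take $M=\Theta(m)$, reducing $r$ by a constant factor if necessary. □

## 6. Conclusions

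For a fixed message size, the mm-EPP needs only $r$ candidate paths [4]. Theorems 3–5, 7 and 9 show what it costs to serve all message sizes with one list. The cost is a single path when the powers are equal, almost $m^2$ paths with two powers, and $\Theta(m^2)$ paths with four powers and $\sqrt m$ capacities. For the bi-objective problem, Theorem 12 shows that a second power raises the cost from $\Theta(rm)$ to $\Theta(rm^2)$. These are bounds on explicitly stored paths. They do not bound the time needed to solve one instance with a given $\sigma$.

Two ranges for the mm-EPP are not settled here. With two powers and $r>m2^{-8\sqrt{\log m}}$, the upper and lower bounds differ by a factor of at most $2^{O(\sqrt{\log m})}$. With five or more powers and $r<\sqrt m$, the bounds proved are $\Omega(rm^{3/2})$ and $O(m^2)$.
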